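# The optimal approximation ratio for adoption maximization under nonlinear conformity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adoption maximization; Conformity; Competitive influence; Non-submodular optimization; Hardness of approximation

## Abstract

In the conformity-aware independent cascade (C-IC) model of Liu et al. (2024), a user adopts a product with probability proportional to the number of recommendations she receives for it. For this linear rule, they proved that adoption is submodular and obtained a $(1-1/e-\varepsilon)$-approximation. We extend the guarantee to monotone nonlinear rules, for which submodularity can fail, and determine the best possible ratio. To each rule $h$ and in-degree bound $\Delta\in\{2,3,\dots,\infty\}$ we associate a number $\rho(h,\Delta)$, defined by an experiment on a single user. For fixed $\varepsilon>0$, we give a randomized polynomial-time $(\rho-\varepsilon)$-approximation. It applies to every monotone rule when $\Delta$ is a constant, and to all networks when the rule is regular, meaning that its elasticity is bounded. For every monotone rule, ratio $\rho+\varepsilon$ is NP-hard. We then evaluate $\rho$ for rules that give weight $\omega(x)$ to $x$ recommendations, with any number of competitors allowed. It equals $1-1/e$ for all concave $\omega$ and for a rule whose adoption is not submodular. It is at least $1/2$ when $\omega(x)/x$ is nonincreasing, and this constant is best possible for that class. For $\omega(x)=x^\alpha$ with $\alpha>1$, it is $(1-o(1))\Delta^{1-\alpha}$ as $\Delta\to\infty$.

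## 1. Introduction

A user of a social network often hears about several competing products at once, and her choice depends on how many contacts recommend each. Liu, Hu, Yu, Zhou, and Li [1] captured this situation in the C-IC model. Their single adoption maximization (S-AM) problem asks for $k$ seeds that maximize the adoption of one product when the competitors' seeds are given. Their main theorem states that adoption is monotone and submodular, and from it they derive a $(1-1/e-\varepsilon)$-approximation.

**Challenge.** That theorem assumes that $x$ recommendations weigh exactly $x$ times as much as one. Standard models of conformity are nonlinear. They include concave power laws [2], S-shaped responses [3], and a disproportionate attraction to the majority [4]; see also the review [5]. Concave responses cause little difficulty. For the others, a later recommendation can be worth more than an earlier one. Seeds then complement each other, and the analysis of the greedy algorithm no longer applies. It is not evident what guarantee should replace $1-1/e$.

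**Contributions.** We show that the answer is a correlation gap. Suppose that the recommendations reaching one user are coordinated at random, and then replace them by independent Poisson arrivals with the same rates. Let $\rho(h,\Delta)$ be the worst-case fraction of her adoption probability that survives.

- We give a $(\rho-\varepsilon)$-approximation for S-AM. For fixed $\varepsilon$, it runs in polynomial time for regular rules on all networks, and for all monotone rules on networks of constant in-degree. The linear rule is regular and has $\rho=1-1/e$, so the guarantee of [1] is a special case.
- We prove that ratio $\rho+\varepsilon$ is NP-hard for each individual monotone rule and each $\Delta\ge2$, even if all influence probabilities equal 1.
- We evaluate or bound $\rho$ for several families of rules, and characterize when it is positive. In particular, submodularity is not necessary for the ratio $1-1/e$.

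The improvement lies in the range of rules covered and in the optimality of the ratio for each of them. The degree of our polynomial running time depends on $\varepsilon$ and on $h$ or $\Delta$. We claim no speedup for the linear rule.

Section 2 reviews related work, and Section 3 collects the tools. Section 4 defines the problem and states the main theorem. Sections 5 and 6 present the algorithm and the hardness result. Section 7 treats specific rules, and Section 8 concludes. The proofs are in the Appendix.

## 2. Related work

Kempe et al. [6] obtained the ratio $1-1/e-\varepsilon$ for influence maximization with a single influence. Borgs et al. [7] introduced reverse influence sampling. Recently, Zhang [8] and Seddighin [9] removed the factor $k$ from its running time. These results concern a submodular objective.

### 2.1. Competitive and non-submodular influence

Lin and Lui [10] gave a $(1-1/e-\varepsilon)$-approximation for a general competitive cascade model in which submodularity is an assumption. Lu et al. [11] and Tong et al. [12] treated non-submodular objectives through submodular upper and lower bounds, which give instance-dependent ratios. Strong inapproximability is known for general multi-cascade activation functions [12] and for non-submodular threshold models [13]. In those models the nonlinearity affects propagation. In the C-IC model it affects only each user's final choice.

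### 2.2. Generalized coverage and correlation gaps

The closest result is due to Barman, Fawzi, and Fermé [14], extending Dudycz et al. [15]. They determined the optimal ratio for coverage problems in which an element earns a concave, sublinear function of the number of chosen sets containing it. Their ratio is also a Poisson expectation, and both their algorithm and their hardness proof use concavity. Our rewards need not be concave. They also count distinct recommending neighbors, and one seed may supply many of these. Ghoshal and Lee [16] characterized cardinality-constrained constraint satisfaction up to factors depending on the arity, under the Small Set Expansion Hypothesis.

We borrow several ideas. Correlation gaps, and cost shares as a way to bound them, are due to Agrawal et al. [17]. The Poisson argument for submodular functions is that of Calinescu et al. [18]. Our reduction follows the scheme of Feige [19], as do [14,15], and uses dummy questions in the manner of Feige and Kilian [20]. The main new steps are Theorems 5.2 and 6.2, which remove concavity from the rounding analysis and from the soundness analysis.

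## 3. Preliminaries

An influence graph $G=(V,E,p)$ is a simple directed graph on $n$ nodes with a probability $p_e$ on each edge. A *live graph* keeps each edge $e$ independently with probability $p_e$. Throughout, $\Delta\in\{2,3,\dots\}\cup\{\infty\}$ bounds the in-degrees, and $\Delta=\infty$ means no restriction.

### 3.1. Poisson unions

Let $\nu$ assign a nonnegative mass to each subset $B$ of a finite set. Take $\mathrm{Poisson}(\nu(B))$ copies of each $B$, independently, and let $A_\nu$ be the union of the resulting list $\Pi$. For all functions $F$ and $\chi$,

$$\frac{\partial}{\partial\nu(B)}\mathbb E F(A_\nu)=\mathbb E[F(A_\nu\cup B)-F(A_\nu)],\tag{1}$$

$$\mathbb E\sum_{B\in\Pi}\chi\Big(\bigcup(\Pi-B),B\Big)=\sum_B\nu(B)\,\mathbb E\chi(A_\nu,B).\tag{2}$$

Here $\Pi-B$ omits one copy of $B$. Both identities follow directly from the Poisson probabilities; Eq. (2) is Mecke's formula. If $F$ is monotone, then $\mathbb EF(A_\nu)$ cannot increase when mass is deleted or is moved from a set to its subsets.

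### 3.2. Projection games

A projection game draws a pair of questions $(u,v)$ and sends one to each of two provers. Their answers $a$ and $b$, called labels, win if $\pi_{u,v}(a)=b$. The value of the game is the best winning probability. We use two published results.

**Gap 3SAT-5** [19]. Consider formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\kappa>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\kappa$ fraction of the clauses.

**Parallel repetition** [21]. If a game has value at most $1-\kappa'$ with $\kappa'>0$, then its $t$-fold parallel repetition has value at most $c^t$. Here $c<1$ depends only on $\kappa'$ and the sizes of the label sets.

## 4. Problem definition

### 4.1. Conformity-aware independent cascade model

We use the diffusion process of [1]. Our influence $I_0$ has seed set $S$, and the competitors $I_1,\dots,I_q$, with $q\ge1$, have given seed sets $S_1,\dots,S_q$. These sets may overlap.

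At time 0, each seed is activated and carries the influences that chose it. A node activated at time $t$ tries each outgoing edge $e$ to an inactive node once, succeeding with probability $p_e$. A node reached by one or more of these attempts is activated at time $t+1$. It carries every influence carried by any of its activators, and receives nothing later.

Each activated node then makes an adoption decision, which does not affect what it forwards.

### 4.2. Conformity rules

Suppose that $x$ of a node's activators carry $I_0$ and $y_j$ of them carry $I_j$. A seed counts each influence that chose it once. The node adopts $I_0$ with probability $h(x;y)$, where $y=(y_1,\dots,y_q)$.

**Definition 4.1** (*Rule*). A *rule* is a function $h(x;y)\in[0,1]$ that is nondecreasing in $x$, with $h(0;y)=0$ and $h(x;0)=1$ for $x\ge1$. Let $\Phi_\Delta$ be the set of functions $\varphi=h(\cdot\,;y)$ with $y\ne0$ and all $y_j\le\Delta$. The rule is *regular* if there is $d\ge1$ such that

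$$\varphi(x')\le(x'/x)^d\varphi(x)\qquad\text{for all }\varphi\in\Phi_\infty,\ 1\le x\le x'.\tag{3}$$

A rule may be specified for all $q$ or only for some values, such as $q=1$. The instances and the set $\Phi_\Delta$ are then restricted accordingly. For the algorithm, we assume that $h$ can be evaluated in time polynomial in $x+q+\sum_jy_j$ and the number of requested digits.

Our main examples are the *weighted rules*, specified for all $q$ by

$$h(x;y)=\frac{\omega(x)}{\omega(x)+\sum_j\omega(y_j)},$$

where $\omega$ is nondecreasing and $\omega(0)=0<\omega(1)$. The rule of [1] is $\omega(x)=x$. A weighted rule is regular whenever $\omega$ satisfies the inequality in Eq. (3). This covers all concave weights, all powers, and all weights that are eventually concave, including S-shaped ones.

### 4.3. Adoption under the C-IC model

Let $f(S)$ be the expected number of nodes adopting $I_0$. To describe one user, take a finite set $W$ of *ports*, representing her in-neighbors. Add a symbol $\top$, which represents arriving before every competitor. For $A\subseteq W\cup\{\top\}$, put

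$$\Gamma_\varphi(A)=\begin{cases}1,&\top\in A,\\ \varphi(|A|),&\top\notin A.\end{cases}$$

**Lemma 4.1.** *Given a live graph and a node $v$, one can find in polynomial time a function $\varphi\in\Phi_\Delta$, a set $W$ with $|W|\le\Delta$, and a type $B_s\subseteq W\cup\{\top\}$ for every $s\in V$, with the following property. For every $S$, node $v$ adopts $I_0$ with probability $\Gamma_\varphi(B_S)$, where $B_S=\bigcup_{s\in S}B_s$.*

**Definition 4.2** (*Poisson ratio*). A *lottery* is a random family $\mathcal B$ of subsets of $W\cup\{\top\}$, with an arbitrary distribution. Its *intensity* is $\nu(B)=\Pr[B\in\mathcal B]$. Put

$$C(\mathcal B)=\mathbb E\,\Gamma_\varphi\Big(\bigcup\mathcal B\Big),\qquad P(\nu)=\mathbb E\,\Gamma_\varphi(A_\nu),\qquad \rho(h,\Delta)=\inf\frac{P(\nu)}{C(\mathcal B)}.$$

The infimum ranges over $\varphi\in\Phi_\Delta$, finite sets $W$ with $|W|\le\Delta$, and lotteries with $C(\mathcal B)>0$.

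The inequality $P(\nu)\ge\rho\,C(\mathcal B)$ also holds for a random list with repetitions, where $\nu$ gives the expected multiplicities. Indeed, removing repetitions preserves $C$ and lowers $\nu$.

### 4.4. The problem and the main theorem

**Definition 4.3** (*S-AM*). Fix a rule $h$. Given $G$, the sets $S_1,\dots,S_q$, and $1\le k\le n$, find a set $S$ of size $k$ maximizing $f(S)$. The maximum is denoted by $\mathrm{OPT}$.

**Theorem 4.2.** *Fix a rule $h$, a bound $\Delta\in\{2,3,\dots,\infty\}$, and $\varepsilon>0$. Let $\rho=\rho(h,\Delta)$, and consider S-AM on networks of in-degree at most $\Delta$.*

*(a) Suppose that $h$ is regular or $\Delta$ is finite. Then Algorithm 1 returns $k$ seeds with $f(S)\ge(\rho-\varepsilon)\mathrm{OPT}$ with probability at least $1-\delta$. Its running time is polynomial in the input size and $\log(1/\delta)$.*

*(b) Approximating S-AM within $\rho+\varepsilon$ is NP-hard, even if every influence probability is 1. Regularity is not needed.*

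Thus the ratio in (a) is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5. Seed selection by Poisson rounding

### 5.1. Adoption estimation

Draw $\theta$ independent samples, each consisting of a live graph and a uniformly random node. Apply Lemma 4.1 to each, and let $\hat f(S)$ be $n$ times the average of $\Gamma_\varphi(B_S)$. This is the reverse estimator of [1], applied to a general rule, and $\mathbb E\hat f(S)=f(S)$.

### 5.2. The pattern relaxation

Definition 4.2 suggests choosing a distribution over seed sets for each sample, with common bounds on the marginals. When the degree is unbounded, optimizing over such distributions contains maximum coverage as a subproblem. We therefore list only the seeds that cover many ports and treat the remaining seeds fractionally.

Fix an integer $K$. For one sample, each set $L\subseteq V$ with $|L|\le K$ gives the following *patterns*.

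- There is one *closed* pattern, of value $\Gamma_\varphi(B_L)$.
- If $\top\notin B_L$, there is an *open* pattern $(L,N)$ of value $\varphi(N)$ for each integer $N$ with $|B_L|<N\le|W|$.

A node $s$ is *small* for $(L,N)$ if $\top\notin B_s$ and $|B_s\setminus B_L|\le N/K$.

Every pattern $c$ has a variable $\mu_c$. An open pattern also has a variable $t_{c,s}$ for each small node $s$, and a variable $z_{c,w}$ for each $w\in W\setminus B_L$. All other $t_{c,s}$ are zero. The variables $\xi_s$, for $s\in V$, are shared by all samples. All variables are nonnegative. Each sample imposes

$$\sum_c\mu_c\le1,\qquad\sum_c\big(\mu_c\mathbf 1[s\in L_c]+t_{c,s}\big)\le\xi_s\quad(s\in V),\tag{4}$$

where $L_c$ is the set $L$ of pattern $c$. Each open pattern $c=(L,N)$ imposes

$$z_{c,w}\le\mu_c,\qquad z_{c,w}\le\sum_{s:\,w\in B_s}t_{c,s},\qquad\sum_wz_{c,w}=(N-|B_L|)\mu_c.\tag{5}$$

Subject also to $\sum_s\xi_s=k$, we maximize $n$ times the average over samples of $\sum_c\mu_c\,\mathrm{val}(c)$. Denote the optimum by $\mathrm{LP}$. The program has size $\theta n^{O(K)}$.

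**Lemma 5.1.** *Every random set $S\subseteq V$ with $\mathbb E|S|\le k$ satisfies $\mathbb E\hat f(S)\le\mathrm{LP}$.*

An open pattern need not correspond to any distribution over seed sets. The next theorem shows that this costs almost nothing. Let $S(\xi)$ contain each node $s$ independently with probability $1-e^{-\xi_s}$.

**Theorem 5.2.** *Suppose that $h$ is regular or $\Delta$ is finite. For every $\eta\in(0,1)$ there is $K=K(h,\Delta,\eta)$ such that, for each sample, every nonnegative solution of Eqs. (4) and (5) satisfies*

$$\mathbb E\,\Gamma_\varphi(B_{S(\xi)})\ge(1-\eta)\rho\sum_c\mu_c\,\mathrm{val}(c).$$

### 5.3. The algorithm

**Algorithm 1** (Pattern-Rounding). Put $\eta=1/\lceil6/\varepsilon\rceil$, where we may assume $\varepsilon<1$.

1. If every node is a competitor's seed, then $f$ is additive. Return the $k$ best nodes.
2. Draw $\theta=\lceil n^2\eta^{-2}(n+\ln(4/\delta))\rceil$ samples.
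3. If $k<2\eta^{-2}\ln(1/\eta)$, return a $k$-set maximizing $\hat f$, found by enumeration.
4. Solve the pattern relaxation with $K$ from Theorem 5.2.
5. Draw independent $J_s\sim\mathrm{Poisson}((1-\eta)\xi_s)$. Record $\{s:J_s>0\}$ if $\sum_sJ_s\le k$, and record $\emptyset$ otherwise.
6. Perform Step 5 independently $\lceil\eta^{-1}\ln(2/\delta)\rceil$ times. Take the recorded set with the largest $\hat f$, pad it to size $k$, and return it.

The algorithm does not need to know $\rho$.

## 6. Hardness of approximation

We turn any lottery into a hard instance. For a satisfiable formula, the seeds can reproduce the lottery at a typical user. Otherwise, they can do little better than its Poisson version.

For concave rewards, Jensen's inequality shows that concentrating the budget on a few users does not help. For other rewards it could help, so we use a game that prevents such concentration.

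**Lemma 6.1.** *Fix positive integers $D,r$ and a number $\beta\in(0,1)$. It is NP-hard to distinguish value 1 from value at most $\beta$ in projection games with label sets of constant size and the following properties.*

*(i) The question $u$ is uniform on a set $\mathcal U$.*

*(ii) Every $\ell:\mathcal U\to\mathbb R$ satisfies $\mathrm{Var}(\mathbb E[\ell(u)\mid v])\le\mathrm{Var}(\ell(u))/D$.*

*(iii) A question $v$, together with $r$ conditionally independent draws of $u$, is distributed as a uniform entry of a list constructible in polynomial time.*

**Theorem 6.2.** *Fix $\varphi\in\Phi_\Delta$, a finite set $W$ with $|W|\le\Delta$, and a lottery $\mathcal B$ with rational probabilities and intensity $\nu$. For every $\gamma>0$, there is a polynomial-time reduction from Gap 3SAT-5 that outputs a number $Z>0$ and an S-AM instance with in-degree at most $\Delta$ and all probabilities 1. Satisfiable formulas give $\mathrm{OPT}\ge Z\,C(\mathcal B)$. The other formulas of the gap problem give $\mathrm{OPT}\le Z(P(\nu)+7\gamma)$.*

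## 7. Ratios of specific conformity rules

Let $\sigma=\sigma(h,\Delta)$ be the largest number in $[0,1]$ such that

$$\frac{\varphi(x)}x\ge\sigma\,\frac{\varphi(x')}{x'}\qquad\text{for all }\varphi\in\Phi_\Delta\text{ and integers }1\le x\le x'\le\Delta.$$

It measures how much the return per recommendation can grow.

**Theorem 7.1.** *Every rule satisfies $\sigma/2\le\rho\le\min\{2\sigma,\,1-1/e\}$. If every $\varphi\in\Phi_\Delta$ is concave, then $\rho=1-1/e$.*

Hence, under the hypothesis of Theorem 4.2(a) and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a constant-factor approximation exists exactly when $\sigma>0$.

**Corollary 7.2.** *The following hold for weighted rules.*

*(a) If $\omega$ is concave, then $\rho=1-1/e$.*

*(b) If $\omega(1)=\omega(2)=1$ and $\omega(x)=4/3$ for $x\ge3$, then $\rho=1-1/e$, although $f$ is not submodular on some network of in-degree 3.*

*(c) If $\omega(x)/x$ is nonincreasing, then the rule is regular and $\rho\ge1/2$. The infimum of $\rho(h,\infty)$ over these rules is $1/2$.*

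*(d) Let $\omega(x)=x^\alpha$ with $\alpha>1$. For finite $\Delta$, we have $\rho<1-1/e$ and*

$$\frac{1-c}{1+c}\,\Delta^{1-\alpha}\le\rho\le\Delta^{1-\alpha},\qquad c=\Delta^{-(\alpha-1)/(\alpha+1)}.$$

*In particular, $\rho(h,\infty)=0$.*

Among the power rules, the linear rule of [1] therefore has the largest exponent for which the ratio is $1-1/e$.

## 8. Conclusion

The optimal approximation ratio of S-AM is the Poisson ratio of its conformity rule. We proved this for regular rules on all networks and for all monotone rules on networks of constant in-degree. For irregular rules with unbounded in-degree, we proved only the hardness direction. It remains open whether the algorithmic direction holds there, and whether the optimal ratio can be reached in nearly linear time.

## Appendix

**Proof of Lemma 4.1.** Each edge is tried at most once, so we may fix the live graph in advance. Let $\mathrm{dist}$ denote distance in it, and put $S_0=S$. By induction on time, a node $w$ is activated at time $\min_{j\ge0}\mathrm{dist}(S_j,w)$ and carries exactly the influences attaining this minimum. Let $c=\min_{j\ge1}\mathrm{dist}(S_j,v)$.

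If $c=\infty$, take $W=\emptyset$ and any $\varphi$. Let $B_s=\{\top\}$ if $s$ reaches $v$, and $B_s=\emptyset$ otherwise.

If $c=0$, take $W=B_v=\{v\}$ and let all other types be empty. Put $\varphi=h(\cdot\,;y)$ with $y_j=\mathbf 1[v\in S_j]$.

Otherwise, let $W$ be the set of live in-neighbors of $v$. Let $y_j$ count the $w\in W$ with $\mathrm{dist}(S_j,w)=c-1$, and put $\varphi=h(\cdot\,;y)$. Let $B_s$ contain the $w\in W$ with $\mathrm{dist}(s,w)=c-1$, and also $\top$ if $\mathrm{dist}(s,v)<c$. If $\top\in B_S$, then $v$ receives only $I_0$. If not, $v$ is activated at time $c$, and its counts are $|B_S|$ and $y$. □

**Proof of Lemma 5.1.** First fix a set $S$ and a sample. We satisfy Eqs. (4) and (5) with $\xi=\mathbf 1_S$ by giving weight 1 to a pattern of value $\Gamma_\varphi(B_S)$.

If $\top\in B_s$ for some $s\in S$, use the closed pattern of $\{s\}$. Otherwise put $N=|B_S|$. Starting from $L=\emptyset$, add a node $s\in S$ with $|B_s\setminus B_L|>N/K$ as long as one exists. Fewer than $K$ nodes are added. If $B_L=B_S$, use the closed pattern of $L$. If not, every node of $S\setminus L$ is small. Use $(L,N)$, with $t_{c,s}=1$ on $S\setminus L$ and $z_{c,w}=1$ on $B_S\setminus B_L$.

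Now average these solutions over the random set $S$, and raise $\xi$ until its sum is $k$. □

**Proof of Theorem 5.2.** The set $B_{S(\xi)}$ is the Poisson union for the measure that puts mass $\xi_s$ on $B_s$ for each $s$.

Suppose first that only closed patterns have positive weight. Choose pattern $c$ with probability $\mu_c$ and list the types of $L_c$. With the remaining probability, list nothing. The claim follows from Eq. (4) and Definition 4.2.

For finite $\Delta$, take $K=\Delta+1$. Small nodes then cover no port outside $B_L$, so Eq. (5) forces every open pattern to have weight zero. This settles that case.

Now let $\Delta=\infty$ and let $h$ satisfy Eq. (3). If $\varphi(1)=0$, then $\varphi\equiv0$ and the open patterns can be dropped. So assume $\varphi(1)>0$. Choose $\gamma\in(0,1/10)$ with $e^{-2\gamma}(1-6\gamma)^d\ge1-\eta$. We will replace each open pattern by a lottery of nearly the same value, and show that this barely increases the Poisson value.

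*Step 1: smoothing.* Let $G_0$ interpolate linearly between the points $(\ln x,\ln\varphi(x))$ for integers $x\ge1$. It is nondecreasing and $d$-Lipschitz. Put $G_1(t)=\mathbb E\,G_0(t+\zeta)$, where $\zeta$ has a fixed smooth density supported in $[0,\gamma/d]$. Then $G_0\le G_1\le G_0+\gamma$ and $0\le G_1'\le d$. Also, $|G_1''|$ is bounded in terms of $d$ and $\gamma$.

Define $\psi(0)=0$ and $\psi(x)=\exp G_1(\ln x)$ for real $x\ge1$. This function is nondecreasing, and $\varphi\le\psi\le e^\gamma\varphi$ on the integers. Moreover, $\psi''=\psi\,(G_1'^2+G_1''-G_1')/x^2$ and $\psi(2a)\le2^d\psi(a)$. Taylor's theorem gives $C_0=C_0(d,\gamma)\ge1$ such that

$$|\psi(a+\tau)-\psi(a)-\tau\psi'(a)|\le C_0\tau^2\psi(a)/a^2\qquad(a\ge1,\ 0\le\tau\le a).\tag{A.1}$$

Set $M=8C_0\gamma^{-6}$ and $K=\lceil4M/\gamma^2\rceil$.

*Step 2: size classes.* Fix an open pattern $c=(L,N)$ with $\mu_c>0$. Put mass $t_{c,s}/\mu_c$ on $B_s$ for each $s$. Delete the ports of $B_L$ from these sets. Retain each other port $w$ with probability $z_{c,w}/\sum_{s:w\in B_s}t_{c,s}$, splitting the masses accordingly.

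In the resulting measure, all sets have size at most $N/K$. The sets containing $w$ have mass $z_{c,w}/\mu_c\le1$. The *volume*, meaning the sum of mass times size, is $N-|B_L|$.

Call the integers $\lceil(1+\gamma)^j\rceil$, $j\ge0$, *admissible*. Summing a geometric series gives

$$\sum_{b\le t,\ b\text{ admissible}}b\le4t/\gamma\qquad(t>0).\tag{A.2}$$

Shrink each nonempty set to the largest admissible size not exceeding its own. This loses at most a $\gamma$ fraction of the volume. Let $\lambda_b$ be the part of the measure on sets of size $b\ge1$, and let $Y_b$ be its mass. Discard every class with $Y_b<M$. By Eq. (A.2), this loses volume at most $4MN/(\gamma K)\le\gamma N$. The remaining classes satisfy

$$(1-2\gamma)N\le|B_L|+\sum_bbY_b\le N.\tag{A.3}$$

Let $m_b(w)$ be the $\lambda_b$-mass of the sets containing $w$. Then $\sum_bm_b(w)\le1$ and $\sum_wm_b(w)=bY_b$.

*Step 3: the replacement lottery.* Independently assign each port $w$ to at most one class, choosing class $b$ with probability $m_b(w)$. Put $b'=\lceil(1-\gamma)b\rceil\le b$. If class $b$ receives at least $(1-\gamma)bY_b$ ports, cut from them $\lfloor(1-\gamma)Y_b\rfloor$ disjoint blocks of size $b'$. Otherwise cut none. By Chebyshev's inequality, the latter has probability at most $1/(\gamma^2M)\le\gamma$.

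Let $\lambda_b'(B)$ be the probability that $B$ is a block of class $b$. The measure $\lambda'_b$ has mass at most $(1-\gamma)Y_b$, and gives mass at most $m_b(w)$ to the sets containing $w$.

List the types of $L$ together with all blocks, and let $X$ be the size of their union. Class $b$ contributes at most $bY_b$ ports. Its expected contribution is at least $(1-\gamma)^2(1-2\gamma)bY_b\ge(1-4\gamma)bY_b$. By Eq. (A.3), $X\le N$ and $\mathbb EX\ge(1-6\gamma)N$. Eq. (3) and Jensen's inequality now give

$$\mathbb E\varphi(X)\ge\varphi(N)\,\mathbb E[(X/N)^d]\ge(1-6\gamma)^d\varphi(N).\tag{A.4}$$

*Step 4: comparing marginal gains.* Fix $A\subseteq W$, put $a=|A|$, and define

$$D_A(\lambda)=\sum_B\lambda(B)\,[\psi(|A\cup B|)-\psi(a)].$$

We claim that

$$\sum_b\big(D_A(\lambda_b)-D_A(\lambda'_b)\big)\ge-\gamma\psi(a).\tag{A.5}$$

Consider a class with $a\le\gamma^2bY_b$. Since $\sum_B\lambda_b(B)|B\cap A|\le a$, the sets with $|B\cap A|>\gamma b$ have mass at most $\gamma Y_b$. Every other set adds at least $b'$ ports to $A$. Therefore

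$$D_A(\lambda_b)\ge(1-\gamma)Y_b\,[\psi(a+b')-\psi(a)]\ge D_A(\lambda'_b).$$

Next consider a class with $a>\gamma^2bY_b$. Then $b\le a/(\gamma^2M)\le a$, so Eq. (A.1) applies with $\tau=|B\setminus A|$. The linear term for $\lambda_b$ is $\psi'(a)\sum_{w\notin A}m_b(w)$, and the linear term for $\lambda'_b$ is no larger. Hence

$$D_A(\lambda_b)-D_A(\lambda'_b)\ge-\frac{2C_0\psi(a)b^2Y_b}{a^2}\ge-\frac{2C_0\psi(a)\,b}{\gamma^2a}.$$

By Eq. (A.2), the sizes $b$ of these classes sum to at most $4a/(\gamma^3M)$. Their total loss is at most $8C_0\psi(a)/(\gamma^5M)=\gamma\psi(a)$. This proves Eq. (A.5).

*Step 5: interpolation.* For each pattern $c$ of positive weight, take a unit mass on $B_s$ for each $s\in L_c$, and add $\sum_b\lambda_b$ if $c$ is open. Let $\nu_1$ be the sum of these measures with weights $\mu_c$. Define $\nu_0$ in the same way from the $\lambda'_b$.

By Eq. (4) and Step 2, $\nu_1$ is obtained from the masses $\xi_s$ by deletion and shrinking. So $\mathbb E\Gamma_\varphi(B_{S(\xi)})\ge P(\nu_1)$.

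The measure $\nu_0$ gives the expected multiplicities of a random list: choose $c$ with probability $\mu_c$, list the types of $L_c$, and add the blocks of Step 3 if $c$ is open. By Eq. (A.4) and Definition 4.2,

$$P(\nu_0)\ge\rho\,(1-6\gamma)^d\sum_c\mu_c\,\mathrm{val}(c).$$

Put $H(t)=\mathbb E\,\Gamma_\psi(A_{(1-t)\nu_0+t\nu_1})$. All marginal gains vanish at a set containing $\top$. Thus Eqs. (1) and (A.5), with $\sum_c\mu_c\le1$, give $H'\ge-\gamma H$. It follows that

$$P(\nu_1)\ge e^{-\gamma}H(1)\ge e^{-2\gamma}H(0)\ge e^{-2\gamma}P(\nu_0).$$

The choice of $\gamma$ completes the proof. □

**Proof of Theorem 4.2(a).** If every node is a competitor's seed, all nodes are activated at time 0, and Step 1 is correct. Otherwise $\mathrm{OPT}\ge1$. We may assume $\rho>6\eta$.

By Hoeffding's inequality and a union bound over the $2^n$ sets, $|\hat f-f|\le\eta$ everywhere with probability at least $1-\delta/2$. Condition on such samples. Step 3 then loses at most $2\eta\,\mathrm{OPT}$.

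Consider Step 5. Multiplying all variables by $1-\eta$ preserves Eqs. (4) and (5). By Theorem 5.2, the set $\{s:J_s>0\}$ has expected $\hat f$-value at least $(1-\eta)^2\rho\,\mathrm{LP}\ge(\rho-2\eta)\mathrm{LP}$.

To bound the loss from exceeding the budget, compare $(J_s)$ with independent Poisson variables of means $\xi_s$. At an outcome with sum $j>k$, the likelihood ratio is

$$e^{\eta k}(1-\eta)^j\le e^{-\eta^2k/2}\le\eta.$$

These outcomes therefore contribute at most $\eta\,\mathbb E\hat f(S(\xi))\le\eta\,\mathrm{LP}$, by Lemma 5.1.

The recorded set thus has expected value at least $(\rho-3\eta)\mathrm{LP}$. By Lemma 5.1, its value never exceeds $\mathrm{LP}$. So it reaches $(\rho-4\eta)\mathrm{LP}$ with probability at least $\eta$, and some repetition does so with probability at least $1-\delta/2$. Padding cannot lower $f$. Since $\mathrm{LP}\ge\mathrm{OPT}-\eta$, the output satisfies

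$$f(S)\ge(\rho-4\eta)(\mathrm{OPT}-\eta)-\eta\ge(\rho-6\eta)\mathrm{OPT}.$$

All steps take polynomial time because $K$ and $\eta$ are constants. The last inequality has additive slack at least $4\eta^2$, so it suffices to evaluate $h$ within $\eta^2/n$. □

**Proof of Lemma 6.1.** Given a Gap 3SAT-5 formula, define a base game as follows. The labels of a clause $u$ are its seven satisfying assignments, and the labels of $v$ are 0 and 1.

- With probability $1/D$, let $v$ be a uniform variable and $u$ a uniform clause containing it. The projection reads the value of $v$.
- Otherwise, let $v=*$ and let $u$ be a uniform clause. The projection is constantly 0.

The value is 1 for satisfiable formulas, and at most $1-\kappa/(3D)$ in the other case. A constant number $t$ of parallel repetitions lowers the second bound to $\beta$.

The clause is uniform in both branches, which gives (i). The experiment in (iii) can be generated by a constant number of independent uniform choices from $\{1,\dots,D\}$, $\{1,\dots,5\}$, the variables, and the clauses. This gives (iii).

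For (ii), let $J$ be the set of coordinates where $v$ is not $*$. It is independent of $u$. Given $(J,u_J)$, the questions $u$ and $v$ are independent. Let $\ell=\sum_{T\subseteq\{1,\dots,t\}}\ell_T$ be the orthogonal Hoeffding (Efron–Stein) decomposition, so that $\mathbb E[\ell\mid J,u_J]=\sum_{T\subseteq J}\ell_T$. Then

$$\mathrm{Var}(\mathbb E[\ell\mid v])\le\mathrm{Var}(\mathbb E[\ell\mid J,u_J])=\sum_{T\ne\emptyset}D^{-|T|}\,\mathbb E\ell_T^2\le\mathrm{Var}(\ell)/D.\qquad\square$$

**Proof of Theorem 6.2.** We may assume $\gamma<1$. Write $\varphi=h(\cdot\,;y)$. Add unused ports if necessary, so that $\max_jy_j\le|W|\le\Delta$.

*Constants.* By continuity, choose $\tau\in(0,1)$ and an integer $R\ge2$ with the following property. If each $B$ is included independently with probability $1-(1-(1+\tau)\nu(B)/R)^R$, then the union has expected $\Gamma_\varphi$-value at most $P(\nu)+\gamma$.

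A *position* is a pair $(B,i)$ with $B\subseteq W\cup\{\top\}$ and $1\le i\le R$. Let $r$ be the number of positions. Apply Lemma 6.1 with

$$\ell_0=\lceil r/\gamma\rceil,\qquad D=\lceil\ell_0^2/(\tau^2\gamma)\rceil,\qquad\beta=\gamma/(r^2\ell_0^2).$$

A *candidate* is a pair $(u,a)$, where $u\in\mathcal U$ and $a$ is a label of $u$. The budget is $k=|\mathcal U|$.

*Tests.* A test draws $v$, and then a question $u_{B,i}$ for every position, independently given $v$. For every label $b$ of $v$, it also draws an independent copy $\mathcal B_b$ of the lottery and an independent uniform index $i_b\in\{1,\dots,R\}$.

Candidate $(u,a)$ *fires* position $(B,i)$ if $u=u_{B,i}$ and the label $b=\pi_{u,v}(a)$ satisfies $B\in\mathcal B_b$ and $i_b=i$. The type of a candidate in the test is the union of the sets $B$ over the positions it fires. For a set $S$ of candidates, let $F(S)$ be the expected $\Gamma_\varphi$-value of the union of their types.

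By Lemma 6.1(iii) and the rationality of the lottery, a test is a uniform entry of a list of polynomial length $Q$. Repeat this list so that $Q\ge k/\gamma$.

*Completeness.* Let $S$ consist of the $k$ candidates given by a perfect labeling. In each test, the chosen labels of all questions $u_{B,i}$ project to the same label $b$. The fired positions are exactly the $(B,i_b)$ with $B\in\mathcal B_b$. Hence $F(S)=C(\mathcal B)$.

*Soundness.* Suppose that the game has value at most $\beta$, and let $|S|\le k$. Put $\Lambda(u)=\{a:(u,a)\in S\}$, so that $\mathbb E|\Lambda(u)|\le1$. Call the questions of a test *good* if all $r$ lists $\Lambda(u_{B,i})$ have size at most $\ell_0$ and their projections are pairwise disjoint.

Some list is too long with probability at most $r/\ell_0\le\gamma$. For two fixed positions, let $p'$ be the probability that both lists have size at most $\ell_0$ and their projections meet. Consider the following strategy. The first prover answers with a uniform element of $\Lambda(u)$. The second draws $u'$ given $v$ and projects a uniform element of $\Lambda(u')$. Either prover answers arbitrarily if the list is empty. They win with probability at least $p'/\ell_0^2$, so $p'\le\beta\ell_0^2$. A union bound shows that the questions are good with probability at least $1-2\gamma$.

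Put $\ell(u)=\min\{|\Lambda(u)|,\ell_0\}$. Given good questions, distinct positions depend on disjoint sets of pairs $(\mathcal B_b,i_b)$. They are therefore fired by $S$ independently, each with probability at most

$$\min\{1,\ \ell(u_{B,i})\nu(B)/R\}.$$

Consider an auxiliary experiment in which, for all outcomes of the questions, the positions fire independently with exactly these probabilities. By monotonicity, $F(S)$ exceeds its expected value by at most $2\gamma$.

In the auxiliary experiment, the positions are also independent given $v$ alone. Position $(B,i)$ then fires with probability at most $m(v)\nu(B)/R$, where $m(v)=\mathbb E[\ell(u)\mid v]$. We have $\mathbb Em\le1$, and Lemma 6.1(ii) gives $\mathrm{Var}(m)\le\ell_0^2/D\le\tau^2\gamma$. Thus $m(v)\le1+\tau$ except with probability $\gamma$. The choice of $\tau$ and $R$ yields

$$F(S)\le P(\nu)+4\gamma.\tag{A.6}$$

*The network.* Create one node for each candidate. For each of the $Q$ tests, build a separate gadget. It contains one complete binary tree for each port, directed toward its root, and all trees have the same depth. In the tree of port $w$, attach each of the following to its own leaf:

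- a path of length 2 from every candidate whose type contains $w$;
- for each $j$ such that $w$ is among the first $y_j$ ports, a path of length 2 from a new seed of $I_j$;
- if $w$ is the first port, a single edge from every candidate whose type contains $\top$.

Only a constant number of candidates have a nonempty type in a test, so a constant depth suffices. Let the constant $n_0$ bound the number of nodes created so far in one gadget. Add $N=\lceil n_0/\gamma\rceil$ *targets* to the gadget, each with an edge from every root. All edges have probability 1, and all in-degrees are at most $\max\{2,|W|\}\le\Delta$. Put $Z=NQ$.

The only edges entering a gadget come from candidates, which have no incoming edges. Suppose that we place no seed inside a given gadget. If some chosen candidate has $\top$ in its type, then $I_0$ reaches the targets first. Otherwise, the targets receive the competitor counts $y$, and they receive $I_0$ once for each port in the union of the chosen types. In both cases, each target's adoption probability is $\Gamma_\varphi$ of that union.

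For a satisfiable formula, this gives $\mathrm{OPT}\ge Z\,C(\mathcal B)$. In the other case, any $k$ seeds meet at most $k$ gadgets. Count in full the targets of those gadgets, all non-target gadget nodes, and the chosen candidates. By Eq. (A.6),

$$\mathrm{OPT}\le Z(P(\nu)+4\gamma)+kN+n_0Q+k\le Z(P(\nu)+7\gamma).\qquad\square$$

**Proof of Theorem 4.2(b).** Choose $\varphi$, $W$, and a lottery with $P(\nu)<(\rho+\varepsilon/2)C(\mathcal B)$. By continuity, its probabilities may be taken rational. Apply Theorem 6.2 with $\gamma=\varepsilon C(\mathcal B)/15$. Then $P(\nu)+7\gamma<(\rho+\varepsilon)C(\mathcal B)$. The constructed network is deterministic, so the adoption of any seed set can be evaluated. A $(\rho+\varepsilon)$-approximation would therefore distinguish the two cases. □

**Proof of Theorem 7.1.** *Upper bounds.* The lottery that always consists of the single set $\{\top\}$ has ratio $1-1/e$.

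Next take $1\le x\le x'\le\Delta$ with $\varphi(x')>0$. Partition $x'$ ports into $\lceil x'/x\rceil$ sets of size at most $x$. Let the lottery be this partition with probability $z$, and empty otherwise. Then $C=z\varphi(x')$ and $P\le z\lceil x'/x\rceil\varphi(x)+O(z^2)$. Letting $z\to0$ gives

$$\rho\le\lceil x'/x\rceil\,\varphi(x)/\varphi(x').\tag{A.7}$$

Since $\lceil x'/x\rceil\le2x'/x$, we obtain $\rho\le2\sigma$.

*Concave rules.* If $\varphi$ is concave, then $\Gamma_\varphi$ is monotone and submodular. Eq. (1) gives $\frac{d}{dt}P(t\nu)\ge C(\mathcal B)-P(t\nu)$. Integrating over $[0,1]$ gives $P(\nu)\ge(1-1/e)C(\mathcal B)$.

*The general lower bound.* Define the share $\chi(A,B)$ to be 0 if $\top\in A$ or $B\subseteq A$, and 1 if $\top\in B\setminus A$. In all other cases put

$$\chi(A,B)=|B\setminus A|\,\frac{\varphi(|A\cup B|)}{|A\cup B|}.$$

Every list $\Pi$ satisfies $\sum_{B\in\Pi}\chi(\bigcup(\Pi-B),B)\le\Gamma_\varphi(\bigcup\Pi)$. Indeed, if $\top$ occurs, at most one member has a nonzero share. If it does not, only ports covered exactly once are counted. Taking $\mathcal B$ independent of $A_\nu$, Eq. (2) gives

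$$\mathbb E\sum_{B\in\mathcal B}\chi(A_\nu,B)\le P(\nu).\tag{A.8}$$

Fix a set $A$ and an outcome of $\mathcal B$ with union $U$. Suppose that $\top\notin A\cup U$ and $N=|A\cup U|\ge1$, and put $t=|A|/N$. The definition of $\sigma$ gives

$$\sum_{B\in\mathcal B}\chi(A,B)\ge\sigma(1-t)\varphi(N),\qquad\Gamma_\varphi(A)\ge\sigma t\,\varphi(N).\tag{A.9}$$

Hence $\Gamma_\varphi(A)+\sum_{B\in\mathcal B}\chi(A,B)\ge\sigma\Gamma_\varphi(U)$. This inequality is immediate when $\top\in A\cup U$ or $N=0$. Taking expectations and using Eq. (A.8), we get $2P(\nu)\ge\sigma C(\mathcal B)$. □

**Proof of Corollary 7.2.** Each $\varphi$ has the form $\omega/(\omega+T)$ with $T>0$. By adding competitors, $T$ can be made arbitrarily large, and then $T\varphi\to\omega$ pointwise. Put $p_0=1-1/e$.

(a) The map $z\mapsto z/(z+T)$ is increasing and concave. So $\varphi$ is concave, and Theorem 7.1 applies.

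(b) Call a set *large* if it contains $\top$ or at least three ports. Put $a=\varphi(1)$ and $b=\varphi(3)-\varphi(1)\le a/3$. Then

$$\Gamma_\varphi(A)=a\,\mathbf 1[A\ne\emptyset]+b\,\mathbf 1[A\text{ is large}]+(1-a-b)\,\mathbf 1[\top\in A].$$

Let $s$ be the probability that the union of the lottery is nonempty. Let $t$ be the probability that the union is large while no member is large. The latter event needs two nonempty members, so the nonempty sets have total intensity at least $s+t$. Therefore

$$\Pr[A_\nu\ne\emptyset]\ge1-e^{-s-t}\ge p_0s+p_0t/e.$$

For any class of sets, the Poisson list meets the class with probability at least $p_0$ times the probability that the lottery does. Apply this to the large sets and to the sets containing $\top$. We obtain $P\ge p_0C+p_0t(a/e-b)\ge p_0C$.

For non-submodularity, let three seeds of one competitor point to a common node with probability 1. Seeding $x$ of them gives adoption $x/2+h(x;3)$. The third seed gains more than the second.

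(c) Here Eq. (3) holds with $d=1$, and $\sigma=1$. So $\rho\ge1/2$.

For tightness, take $\omega(x)=\max\{1,x/M\}$ for $x\ge1$, and ports $w_0,\dots,w_N$ with $N=M^2$. With probability $1/M$, the lottery consists of the singletons $\{w_1\},\dots,\{w_N\}$. Otherwise it consists of $\{w_0\}$. As $T\to\infty$, we have $TC\to2-1/M$.

The count $X=|A_\nu|$ has mean and variance at most $M+1$. Hence

$$TP\le\mathbb E\,\omega(X)\le1+\frac{\mathbb E(X-M)^+}{M}\le1+\frac{1+\sqrt{M+1}}{M}.$$

Letting $M\to\infty$ proves the claim.

(d) Eq. (A.7) with $x=1$, $x'=\Delta$, and $T\to\infty$ gives $\rho\le\Delta^{1-\alpha}$. Since $\rho(h,\infty)\le\rho(h,\Delta)$ for every $\Delta$, it follows that $\rho(h,\infty)=0$.

For the strict inequality, take $T$ so large that $\varphi(2)>2\varphi(1)$. Let the lottery always consist of two singleton ports. Then

$$P=2p_0(1-p_0)\varphi(1)+p_0^2\varphi(2)<p_0\varphi(2)=p_0C.$$

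For the lower bound, Eq. (3) holds with $d=\alpha$. Thus $\sigma\ge\Delta^{1-\alpha}=c^{\alpha+1}$. In the setting of Eq. (A.9), we also have $\Gamma_\varphi(A)\ge t^\alpha\varphi(N)$. Considering $t\le c$ and $t\ge c$ separately shows that

$$c\,t^\alpha+c^{\alpha+1}(1-t)\ge c^{\alpha+1}(1-c).$$

It follows that

$$c\,\Gamma_\varphi(A)+\sum_{B\in\mathcal B}\chi(A,B)\ge\Delta^{1-\alpha}(1-c)\,\Gamma_\varphi(U).$$

The cases $\top\in A\cup U$ and $N=0$ are again immediate. Taking expectations and using Eq. (A.8) gives $(1+c)P\ge\Delta^{1-\alpha}(1-c)C$. □
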